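# AFFINE EQUIVARIANT ESTIMATORS OF MULTIVARIATE LOCATION WITH OPTIMAL LOCAL ROBUSTNESS AT SYMMETRIC DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

> Starting from affine equivariant estimators of location and covariance, we construct an affine equivariant location estimator that inherits their breakdown point. It has two optimality properties at every centrally symmetric density with an integrable gradient at which the initial estimators are weakly continuous. Its maximum bias over total variation neighbourhoods is the smallest possible, to first order in the radius. Its maximum asymptotic mean squared error over such neighbourhoods of a prescribed radius $r/\sqrt n$ is also the smallest possible. Both comparisons are with all translation equivariant estimators, including nonlinear ones that know the shape of the density. Errors are measured in the metric of the initial covariance, and the dimension is arbitrary but fixed. For gross-error neighbourhoods, the first-order bias can be improved only on a meagre set of symmetric densities.

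*Key words and phrases.* Multivariate location, affine equivariance, maximum bias, contamination sensitivity, adaptive estimation, high breakdown point.

## 1. Introduction

Suppose that we observe independent random vectors $X_1,\dots,X_n$ in $\mathbb R^p$, whose common distribution is close to a distribution $P$ with a density $f$ satisfying

$$f(\mu+x)=f(\mu-x),\qquad \int\|\nabla f(x)\|\,dx<\infty. \tag{1.1}$$

The gradient is meant in the weak sense. We write $\mathcal S$ for the class of these distributions. The aim is to estimate $\mu$ when $f$ is unknown.

Lopuhaä (1992) standardized the data by a high breakdown covariance estimator and then computed a location $M$-estimator. He showed that at a point of symmetry, estimating the covariance changes neither the limiting distribution nor the influence function. For a given $M$-estimator, affine equivariance and a high breakdown point therefore cost nothing locally. We ask whether they cost anything when the comparison is with the *best* estimator.

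Let $C(\cdot)$ be an affine equivariant covariance functional and put $\|v\|_Q=(v^TC(Q)^{-1}v)^{1/2}$. Let $d(Q,P)=\sup_A|Q(A)-P(A)|$. The *sensitivity* of a location functional $s$ at $P\in\mathcal S$ is

$$\gamma(s,P)=\limsup_{\varepsilon\downarrow0}\ \frac1\varepsilon\sup_{d(Q,P)\le\varepsilon}\|s(Q)-\mu\|_P. \tag{1.2}$$

These neighbourhoods correspond to replacing a fraction $\varepsilon$ of the data. The *contamination sensitivity* $\gamma_c(s,P)$ is defined in the same way, with $Q$ restricted to the gross-error mixtures $(1-\varepsilon)P+\varepsilon H$.

On the line, the median has minimax bias at all symmetric unimodal densities simultaneously [Huber (1964)]. In $\mathbb R^p$, comparing two translates of $P$ gives $\gamma\ge\gamma_0$ and $\gamma_c\ge\gamma_0/2$ for translation equivariant functionals, where

$$\gamma_0(P)=\sup_{v\ne0}\frac{2\|v\|_P}{\int|v^T\nabla f|\,dx}; \tag{1.3}$$

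see Donoho and Liu (1988) and He and Simpson (1993). At the standard normal distribution, in the Euclidean norm, $\gamma_0=\sqrt{2\pi}$.

He and Simpson observed that locally linear functionals are far from this bound in high dimensions. At the standard normal distribution their influence function satisfies $E[X^T\mathrm{IF}(X)]=p$, so that $\gamma_c\ge\sqrt p$. This includes the estimator of Lopuhaä (1992). Minimum distance functionals for a known model come within a factor 2 of the bound [Donoho and Liu (1988)]. At unimodal spherical distributions, Tukey's median and the projection estimator also lose a factor of about 2 [Chen and Tyler (2002), Adrover and Yohai (2002)]. More recent work, such as Chen, Gao and Ren (2018) and Novikov, Steurer and Tiegel (2023), concerns rates and computation rather than exact constants.

We determine the smallest sensitivity $\Gamma(P)$ that a translation equivariant functional can have when it is designed for one particular $P\in\mathcal S$. We then give a single affine equivariant functional that attains $\Gamma(P)$ at every $P\in\mathcal S$ at which its initial estimators are weakly continuous. It requires no knowledge of $f$ or $\varepsilon$. One always has $\Gamma<\sqrt2\,\gamma_0$, and for elliptical distributions in the plane $\Gamma=2\gamma_0/\sqrt3$.

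The same conclusion holds when bias and variance have the same order. For a given $r>0$, one affine equivariant estimator attains, over total variation neighbourhoods of radius $r/\sqrt n$, the asymptotic minimax risk that belongs to known $f$. Without contamination, adaptation to an unknown symmetric density is classical [Stone (1975), Bickel (1982)]. Optimality under shrinking neighbourhoods or bounded influence, with nuisance parameters, has been studied mainly for asymptotically linear estimators [Bickel (1984), Rieder (1994), Shen (1995)]. We impose no such restriction, which matters because of the factor $\sqrt p$ above.

The results are local. We do not determine the optimal bias for a fixed $\varepsilon>0$, and we give no efficient algorithm. For gross errors our functional has $\gamma_c\le\Gamma/2$, and we prove this optimal only outside a meagre set. In particular, the smallest $\gamma_c$ of an affine equivariant functional at the normal distribution is left open.

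Section 2 contains the construction. The sensitivity is obtained in Section 3 and the asymptotic risk in Section 4. Section 5 treats gross errors and shows that symmetry cannot be dropped.

## 2. Definition

Let $m(\cdot)$ and $C(\cdot)$ be affine equivariant functionals of location and covariance, with $C$ positive definite. We use the following condition on $P\in\mathcal S$.

**(C)** The functionals $m$ and $C$ are defined on a weak neighbourhood of $P$ and are weakly continuous at $P$.

Equivariance gives $m(P)=\mu$. The Student $M$-functionals with more than one degree of freedom satisfy (C) at every distribution with a density [Dudley, Sidenko and Wang (2009)]. The Stahel–Donoho estimators, with a positive continuous weight $w$ such that $y^2w(y)$ is bounded, satisfy (C) whenever $f>0$. This is because the medians and median absolute deviations of the projections then converge uniformly in the direction. A version of these estimators has breakdown point $\lfloor(n-p+1)/2\rfloor/n$ at samples in general position [Tyler (1994)]. As in that version, tuning constants may depend on $n$, provided that continuity holds along empirical distributions.

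Every bounded odd score has mean zero at a point of symmetry. An $M$-estimator uses $p$ of these equations, and we use all of them. Let $\Psi$ be the class of nonzero odd Lipschitz functions $\psi:\mathbb R^p\to[-1,1]$ with compact support. Let $N_Q(\psi)$ be the larger of the Lipschitz constant of $\psi$ and the radius of its support, both in the norm $\|\cdot\|_Q$. The *asymmetry* of $Q$ about $u$ is

$$a_Q(u)=\sup_{\psi\in\Psi}\min\left\{\frac12\int\psi(x-u)\,dQ(x),\ \frac1{N_Q(\psi)}\right\}. \tag{2.1}$$

The function $a_Q$ is lower semicontinuous, takes values in $[0,1/2]$ and vanishes exactly at a point of symmetry of $Q$. There is at most one such point. Two further properties follow from the definition:

$$a_Q(u)<1/N_Q(\psi)\quad\text{implies}\quad\left|\int\psi(x-u)\,dQ(x)\right|\le2a_Q(u), \tag{2.2}$$

$$a_Q(u)\le\alpha\quad\text{if}\quad\int\psi(x-u)\,dQ(x)\le2\alpha\ \text{ whenever }N_Q(\psi)\le1/\alpha. \tag{2.3}$$

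Schuster and Narvarte (1973) and Beran (1978) estimated a univariate centre by minimizing a measure of asymmetry. We instead take a weighted Chebyshev centre of the points with small asymmetry.

DEFINITION 2.1. Let $D(Q)=\{u:\|u-m(Q)\|_Q\le1\}$, let $a_*$ be the minimum of $a_Q$ over $D(Q)$, and put

$$U(Q)=\{u\in D(Q):a_Q(u)\le\sqrt{a_*}\}.$$

If $a_*=0$, then $t(Q)$ is the only point of $U(Q)$. Otherwise $t(Q)$ is the vector $z$ that minimizes

$$\sup_{u\in U(Q)}\frac{\|z-u\|_Q}{a_Q(u)}. \tag{2.4}$$

We write $t_n$, $m_n$ and $C_n$ for the values of the functionals at the empirical distribution $P_n$, and $\varepsilon^*$ for the finite-sample replacement breakdown point.

LEMMA 2.1. *Wherever $m$ and $C$ are defined, $t(Q)$ is uniquely defined and belongs to $D(Q)$. The functional $t$ is affine equivariant, and at every sample*

$$\varepsilon^*(t_n)\ge\min\{\varepsilon^*(m_n),\varepsilon^*(C_n)\}.$$

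PROOF. The set $U(Q)$ contains the minimizers of $a_Q$ over $D(Q)$. If $a_*>0$, the square of (2.4) is finite and strongly convex, so it has a unique minimizer. Projection onto $D(Q)$ does not increase any of the distances in (2.4), and hence the minimizer lies in $D(Q)$. Every step commutes with nonsingular affine maps. Finally, $D(P_n)$ stays bounded as long as $m_n$ and $C_n$ do. □

## 3. Sensitivity

Fix $P\in\mathcal S$. In the proofs of this section and the next, an affine transformation allows us to take $\mu=0$ and $C(P)=I$. We choose an odd version of $\nabla f$. We use two standard facts: $\nabla f=0$ almost everywhere on $\{f=0\}$, and

$$f(\cdot-\delta u)=f-\delta u^T\nabla f+o(\delta)\quad\text{in }L^1. \tag{3.1}$$

Let $\nu$ be a probability measure with positive masses $\lambda_i$ at finitely many points $u_i$. Put $y_i(x)=u_i^T\nabla f(x)$, and let $c(x)$ be the midpoint of the interval of medians of the numbers $y_i(x)$ with weights $\lambda_i$. Then $c$ is odd about $\mu$ and $|c|\le\max_i|y_i|$. Define

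$$W(\nu)=\min_z\sum_i\lambda_i\|u_i-z\|_P,\qquad V(\nu)=\frac12\sum_i\lambda_i\int|y_i-c|\,dx,$$

and

$$\Gamma(P)=\sup_\nu\frac{W(\nu)}{V(\nu)}, \tag{3.2}$$

where point masses are excluded. The first lemma shows that $\Gamma$ is finite and compares it with (1.3).

LEMMA 3.1. (i) *For every $P\in\mathcal S$,*

$$\gamma_0(P)\le\Gamma(P)\le\sqrt{2p/(p+1)}\,\gamma_0(P).$$

*The upper bound is attained in every dimension.*

(ii) *If $P\in\mathcal S$ is elliptical, then $\Gamma(P)=\kappa_p\gamma_0(P)$, where $\kappa_p$ depends only on $p$. We have $\kappa_1=1$, $\kappa_2=2/\sqrt3$, and $\kappa_p\ge2/\sqrt3$ for $p\ge3$.*

PROOF. (i) Equal masses at $\pm v$ give the lower bound. The upper bound is Jung's theorem for balls of unequal radii [compare Grünbaum (1959)].

Put $r_i=\frac12\gamma_0\int|y_i-c|+\eta$ with $\eta>0$. Then $\|u_i-u_j\|\le r_i+r_j$. Let $z$ minimize $\max_i\|u_i-z\|/r_i$, with minimum value $\alpha$. The origin is a convex combination of at most $p+1$ of the unit vectors $(u_i-z)/\|u_i-z\|$ for which the maximum is attained. Taking the inner product of this combination with the vector of largest weight shows that two of them have inner product at most $-1/p$. For this pair,

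$$(r_i+r_j)^2\ge\alpha^2\left(r_i^2+r_j^2+\frac2p r_ir_j\right)\ge\alpha^2\,\frac{p+1}{2p}(r_i+r_j)^2.$$

Since $W\le\alpha\sum\lambda_ir_i=\alpha(\gamma_0V+\eta)$, the bound follows.

For $p=1$ the two bounds coincide. For $p\ge2$, identify $\mathbb R^p$ with $\{x\in\mathbb R^{p+1}:\sum x_j=0\}$ and take $f$ proportional to $\exp(-\max|x_j|)$. Permutation symmetry makes $C(P)$ a multiple of $I$, so we may use the Euclidean norm. Here $\int|v^T\nabla f|=\sum|v_j|/(p+1)$, whence $\gamma_0=\sqrt2(p+1)$. Equal masses at the projections of the $p+1$ coordinate vectors give $W=\sqrt{p/(p+1)}$ and $V=1/(2p+2)$. These attain the bound.

(ii) After standardization, $\nabla f(x)$ is a multiple of $x$ that depends only on $\|x\|$. The radial integral therefore cancels from $\Gamma/\gamma_0$. For $p\ge2$, put equal masses at three unit vectors with sum zero. Then $W=1$ and $\sum\lambda_i|y_i-c|=\frac16\sum_{i<j}|y_i-y_j|$. The sides of the triangle have length $\sqrt3$, so $V=\sqrt3/(2\gamma_0)$. Together with (i), this proves the assertions. □

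THEOREM 3.1. *Let $P\in\mathcal S$. Every translation equivariant functional $s$ satisfies $\gamma(s,P)\ge\Gamma(P)$.*

PROOF. Fix $\nu$, and put $c_\delta=c\,1\{\delta|c|\le f\}$. This function is odd and tends to $c$ in $L^1$ as $\delta\downarrow0$. Hence $f-\delta c_\delta$ is the density of a distribution $Q$. Let $P_i$ be the translate of $P$ by $\delta u_i$. By (3.1),

$$d(Q,P_i)=\frac\delta2\int|y_i-c|\,dx+o(\delta). \tag{3.3}$$

If $\beta>\gamma(s,P)$, equivariance gives $\|s(Q)-\delta u_i\|\le\beta\,d(Q,P_i)$ for small $\delta$. Averaging with weights $\lambda_i$ gives $\delta W(\nu)\le\beta\delta V(\nu)+o(\delta)$. Thus $\Gamma\le\beta$. □

The distribution $Q$ in this proof differs from $P$ by an odd function. Consequently, the inequality dual to (3.3) involves only odd scores, which can be used without knowing $f$. The next lemma makes this precise.

LEMMA 3.2. *Let $P\in\mathcal S$ satisfy* (C) *and let $\eta>0$. There are $a_0>0$ and a weak neighbourhood $\mathcal N$ of $P$ with the following property. For every $Q\in\mathcal N$ there is a point $z$ such that*

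$$\|z-u\|_P\le(\Gamma(P)+\eta)\,a_Q(u)$$

*for all $u$ with $\|u-\mu\|_P\le a_0$ and $a_Q(u)<a_0$.*

PROOF. Choose $\tau>0$ with $2/\Gamma-\tau=2/(\Gamma+\eta)$. Take a ball $B$ centred at $0$ and a smooth, even, compactly supported probability density $\phi$ such that

$$\int\|1_B\,(\nabla f*\phi)-\nabla f\|\,dx<\tau/2.$$

Write $q_\phi$ for the density of $Q*\phi$. As $Q\to P$ weakly, $\nabla q_\phi$ converges uniformly to the uniformly continuous function $\nabla f*\phi$. We can therefore choose $\mathcal N$ and $a_0$ such that

$$\int\|1_B(x)\nabla q_\phi(x+v)-\nabla f(x)\|\,dx\le\tau,\qquad Q\in\mathcal N,\ \|v\|\le a_0. \tag{3.4}$$

The functions $(\sigma1_B)*\phi$ with $|\sigma|\le1$ have uniformly bounded supports and Lipschitz constants. By (C), after decreasing $\mathcal N$ and $a_0$, they all have $N_Q\le1/a_0$.

Let $\nu$ be supported on finitely many points $u_i$ of the kind in the statement. Put $\sigma_i(x)=\operatorname{sign}(y_i(x)-c(x))$ where $y_i(x)\ne c(x)$. Since $c(x)$ is a median, the remaining $\sigma_i(x)$ can be given a common value in $[-1,1]$ such that $\sum\lambda_i\sigma_i(x)=0$. The $\sigma_i$ are odd, and for every $w\in\mathbb R^p$,

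$$\sum_i\lambda_i(u_i-w)^T\int\sigma_i\nabla f\,dx=2V(\nu). \tag{3.5}$$

Put $\psi_i=(\sigma_i1_B)*\phi$ and

$$G_i(v)=\int\psi_i(x-v)\,dQ(x)=\int_B\sigma_i(x)q_\phi(x+v)\,dx.$$

Then $\sum\lambda_iG_i$ vanishes identically, and (2.2) gives $G_i(u_i)\le2a_Q(u_i)$. By (3.4), $\nabla G_i(v)$ is within $\tau$ of $\int\sigma_i\nabla f$ whenever $\|v\|\le a_0$.

Let $w$ attain the minimum in $W(\nu)$. We may take it in the convex hull of the $u_i$. Integrating along the segments from $w$ to $u_i$ and using (3.5), we obtain

$$2\sum_i\lambda_ia_Q(u_i)\ge\sum_i\lambda_i\{G_i(u_i)-G_i(w)\}\ge2V(\nu)-\tau W(\nu)\ge\frac{2W(\nu)}{\Gamma+\eta}.$$

This holds for all weights $\lambda_i$. The minimax theorem, with $z$ restricted to the convex hull of the $u_i$, now gives

$$\min_z\max_i\{\|z-u_i\|-(\Gamma+\eta)a_Q(u_i)\}\le0.$$

So every finite subfamily of the closed balls in the statement has a common point. By compactness, the whole family has one. □

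THEOREM 3.2. *Let $P\in\mathcal S$ satisfy* (C), *and let $t$ be the functional of Definition 2.1. As $Q\to P$ weakly,*

$$\|t(Q)-\mu\|_P\le(\Gamma(P)+o(1))\,a_Q(\mu). \tag{3.6}$$

*Consequently,*

$$\gamma(t,P)=\Gamma(P),\qquad\gamma_c(t,P)\le\Gamma(P)/2.$$

PROOF. Let $Q_k\to P$, and write $a_k$ and $U_k$ for the corresponding objects. Weak convergence is uniform over bounded classes of functions with a common Lipschitz constant. Thus (2.3) gives $a_k(0)\to0$. By (C), eventually $0\in D(Q_k)$, and then $a_k\le\sqrt{a_k(0)}$ on $U_k$.

The sets $U_k$ are uniformly bounded. By (2.2), any limit point $u$ of points $u_k\in U_k$ satisfies $\int\psi(x-u)\,dP(x)=0$ for all $\psi\in\Psi$. It is therefore the point of symmetry $0$. Hence Lemma 3.2 eventually applies to all of $U_k\cup\{0\}$, and gives $z_k$ with

$$\|z_k-u\|\le(\Gamma+\eta)a_k(u),\qquad u\in U_k\cup\{0\}.$$

Since $t(Q_k)$ minimizes (2.4) and $C(Q_k)\to I$, we have for large $k$

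$$\|t(Q_k)-u\|\le(\Gamma+2\eta)a_k(u),\qquad u\in U_k.$$

This also holds when $a_*=0$. If $0\in U_k$, take $u=0$. Otherwise $a_*<a_k(0)^2$. Passing through a point $u_*\in U_k$ with $a_k(u_*)=a_*$, we then find

$$\|t(Q_k)\|\le\|t(Q_k)-u_*\|+\|u_*-z_k\|+\|z_k\|\le(\Gamma+2\eta)\{2a_k(0)^2+a_k(0)\}.$$

This proves (3.6).

Since $\int\psi\,dP=0$ on $\Psi$, we have $a_Q(0)\le d(Q,P)$. For $Q=(1-\varepsilon)P+\varepsilon H$ we have $a_Q(0)\le\varepsilon/2$. The remaining assertions follow from these bounds and Theorem 3.1. □

With Student initial functionals, one affine equivariant functional thus has minimal sensitivity on the whole of $\mathcal S$. The result also covers outliers that are chosen after the sample has been seen.

COROLLARY 3.1. *Let $X_1,X_2,\dots$ be independent with distribution $P\in\mathcal S$, assume* (C), *and let $\beta>\Gamma(P)$. For every sufficiently small $\varepsilon>0$, with probability 1,*

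$$\limsup_{n\to\infty}\ \sup_Y\|t_n(Y)-\mu\|_P\le\beta\varepsilon, \tag{3.7}$$

*where $Y$ ranges over the samples obtained by replacing at most $\varepsilon n$ of $X_1,\dots,X_n$. No sequence of translation equivariant estimators has this property with $\beta<\Gamma(P)$.*

PROOF. The empirical distribution $Q$ of $Y$ is within Prokhorov distance $\varepsilon+o(1)$ of $P$, and $\int\psi\,dQ\le2\varepsilon+\int\psi\,dP_n$. By (2.3), $a_Q(0)\le\varepsilon+o(1)$ uniformly in $Y$, with probability 1. Now apply (3.6).

For the converse, take $Q$ and $P_i$ from (3.3). A sample from $Q$ can be coupled with a sample from $P_i$ so that they differ in an asymptotic fraction $d(Q,P_i)$ of the positions. Applying (3.7) for each $i$ and averaging gives $W\le\beta V$, as before. □

## 4. Asymptotic risk

Fix $r>0$ and put $\mathcal Q_n=\{Q:d(Q,P)\le r/\sqrt n\}$. For an estimator $s_n$ based on $n$ independent observations from $Q$, let

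$$R_{n,K}(s_n,P)=\sup_{Q\in\mathcal Q_n}E_Q\min\{K,\ n\|s_n-\mu\|_P^2\}.$$

The minimax risk for known $f$ is

$$R^*(P)=\inf_{(s_n)}\ \sup_{K>0}\ \liminf_{n\to\infty}R_{n,K}(s_n,P). \tag{4.1}$$

The infimum runs over all translation equivariant sequences, which may be chosen separately for each $P$.

We first show that finitely many odd scores suffice to approach (4.1). A *rule* is a pair $(\psi,b)$ with the following properties:

- The map $\psi:\mathbb R^p\to\mathbb R^{p+k}$ is odd, smooth and bounded, with bounded first and second derivatives. Its first $p$ coordinates are $\psi^0(y)=y/\sqrt{1+\|y\|^2}$.
- The map $b:\mathbb R^{p+k}\to\mathbb R^p$ is bounded and Lipschitz.

For a distribution $F$, let $\Lambda$ be the mean of the Jacobian of $\psi$ and let $M=\int\psi\psi^T\,dF$. The upper $p\times p$ block $\Lambda^0$ of $\Lambda$ is always positive definite. With $z^0$ denoting the first $p$ coordinates of $z$, put

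$$e(z)=(\Lambda^0)^{-1}z^0,\qquad h(z)=e(z)+b(z-\Lambda e(z)). \tag{4.2}$$

Then $h(z+\Lambda\theta)=h(z)+\theta$. Let $\mathcal G$ be the set of vectors $\int\psi\,d\xi$, where $\xi$ is a signed measure with $|\xi|(\mathbb R^p)\le2r$. The risk of the rule at $F$ is

$$S(\psi,b;F)=\sup_{g\in\mathcal G}E\|h(g+N)\|^2,\qquad N\sim N(0,M).$$

It is weakly continuous in $F$. Its infimum over all rules, denoted by $S_*(F)$, is unchanged by orthogonal transformations of $F$, because the rules can be transformed along with $F$.

LEMMA 4.1. *If $P\in\mathcal S$ has $\mu=0$ and $C(P)=I$, then $S_*(P)\le R^*(P)$.*

PROOF. Take a translation equivariant sequence $s_n$ whose risk in (4.1) is $R<\infty$. Fix $T>0$ and $0<\alpha<1$.

*Step 1: reduction to signed counts.* The score $\ell=-\nabla f/f$ is odd and $P$-integrable. Partition $\mathbb R^p$, up to a $P$-null set, into sets $\pm A_1,\dots,\pm A_k$ of positive probability. Choose them so that the conditional expectation $\bar\ell$ of $\ell$ given the partition satisfies

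$$\int\|\ell-\bar\ell\|\,dP<2r(1-\alpha)/T.$$

Put $\sigma_j=1_{A_j}-1_{-A_j}$, $\pi_j=2P(A_j)$, $\Pi=\operatorname{diag}(\pi_j)$ and $\Lambda'=\int\sigma\ell^T\,dP$. For $z\in\mathbb R^k$ and large $n$, let $Q_{n,z}$ have density

$$f\Big(1+n^{-1/2}\sum_jz_j\sigma_j/\pi_j\Big).$$

Suppose that $z=\Lambda'\theta+g$, where $\|\theta\|\le T$ and $\sum|g_j|\le2r\alpha$. We have $\sum_j(\Lambda'\theta)_j\sigma_j/\pi_j=\theta^T\bar\ell$. By (3.1), $Q_{n,z}$ is therefore eventually within $r/\sqrt n$ of the translate of $P$ by $\theta/\sqrt n$.

Let $J_n$ be the projection of $\sqrt n\,s_n$ onto the ball of radius $T$ about $0$. Then

$$\|J_n-\theta\|^2\le\min\{4T^2,\|\sqrt n\,s_n-\theta\|^2\}.$$

Pass to a subsequence along which $\lim R_{n,4T^2}(s_n,P)\le R$ and $(J_n,n^{-1/2}\sum\sigma(X_i))$ converges in law under $P$ to some $(J,N')$. Here $N'\sim N(0,\Pi)$. The log likelihood ratio of $Q_{n,z}^n$ to $P^n$ converges, jointly with this pair, to $z^T\Pi^{-1}N'-\frac12z^T\Pi^{-1}z$.

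By Le Cam's third lemma [van der Vaart (1998), Theorem 6.6], the limit of the pair under $Q_{n,z}$ is obtained by tilting with this likelihood ratio. The tilt shifts the second coordinate by $z$ and preserves the conditional law of the first. By Jensen's inequality, $h_1(y)=E(J\mid N'=y)$ satisfies

$$E\|h_1(\Lambda'\theta+g+N')-\theta\|^2\le R$$

for all the pairs $(\theta,g)$ above.

*Step 2: smoothing.* Put $h_2(y)=\alpha^{-1}E\,h_1(\alpha y+\sqrt{1-\alpha^2}\,N')$. This function is bounded and Lipschitz. By Jensen's inequality, it satisfies the last display with bound $R/\alpha^2$, for all $\|\theta\|\le T$ and $\sum|g_j|\le2r$.

Let $\psi'=\sigma*\phi$ for a smooth, even, compactly supported probability density $\phi$. Then $\sum_j|\psi_j'|\le1$. As the support of $\phi$ shrinks, the mean Jacobian $\int\psi'\ell^T\,dP$ tends to $\Lambda'$, and $\int\psi'\psi'^T\,dP$ tends to $\Pi$. Take $\psi=(\psi^0,\psi')$ and let $h_2$ act on the last $k$ coordinates. For sufficiently narrow $\phi$,

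$$E\|h_2(\Lambda\theta+g+N)-\theta\|^2\le R/\alpha^2+1-\alpha,\qquad\|\theta\|\le T,\ g\in\mathcal G. \tag{4.3}$$

*Step 3: equivariance.* We use the averaging argument of Hunt and Stein. Let $0<\rho<T$. Project $v+h_2(z-\Lambda v)$ onto the ball of radius $\rho$ about $e(z)$. Let $h(z)$ be the average of this projection over all $v$ in the ball of radius $T$ about $e(z)$. The substitution $v=e(z)+w$ shows that $h$ has the form (4.2), with $b$ bounded and Lipschitz.

Take $z=g+N$. If $\|e(z)\|\le\rho$, the projection has norm at most $\min\{2\rho,\|v+h_2(z-\Lambda v)\|\}$. In that case, at most a fraction $p\rho/T$ of the averaging ball lies outside $\{\|v\|\le T\}$. If $\|e(z)\|>\rho$, then $\|h(z)\|\le2\|e(z)\|$. Jensen's inequality and (4.3), with $\theta=-v$, give

$$E\|h(z)\|^2\le\frac R{\alpha^2}+1-\alpha+\frac{4p\rho^3}T+4E\big[\|e(z)\|^2;\ \|e(z)\|>\rho\big].$$

The vector $e(z)$ is normal, and its mean and covariance are bounded in terms of $P$ and $r$ only. Choosing first $\rho$ large, then $T$ large and $\alpha$ close to 1, we obtain $S_*(P)\le R$. □

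THEOREM 4.1. *For every $r>0$ there is a sequence of affine equivariant estimators $s_n$ such that, at every $P\in\mathcal S$ satisfying* (C),

$$\sup_{K>0}\ \limsup_{n\to\infty}R_{n,K}(s_n,P)=R^*(P)<\infty.$$

PROOF. The function $S_*$ is an infimum of continuous functions on a separable metric space. By Lindelöf's theorem there is a sequence of rules, with risks $S_1,S_2,\dots$, such that $S_*=\inf_jS_j$ everywhere. Let $k_n\to\infty$ at a rate specified below.

*Construction.* We split the sample, as in Bickel (1982). Take three blocks of size $\lfloor n^{9/10}/4\rfloor$, and let the remaining observations form a fourth block.

1. Let $\tilde C$ be the covariance estimate from the first block. Let the columns of $A$ be the first $p$ linearly independent differences $X_i-X_1$ in that block, and put $L=A(A^T\tilde C^{-1}A)^{-1/2}$. Then $LL^T=\tilde C$, and $L$ transforms equivariantly. If these objects do not exist, put $s_n=m_n$.
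2. Let $\tilde m$ minimize $\sum(1+\|L^{-1}(X_i-z)\|^2)^{1/2}$ over $z$, where the sum is over the second block. Put $Y_i=L^{-1}(X_i-\tilde m)$.
3. Let $\hat F$ be the empirical distribution of the $Y_i$ in the third block. Let $\hat\jmath$ be the first index $j\le k_n$ that minimizes $S_j(\hat F)$. Write $\hat\Lambda$, $\hat M$ and $\hat h$ for the objects belonging to this rule at $\hat F$.
4. Let $Z$ be $\sqrt n$ times the average of $\psi(Y_i)$ over the fourth block, and put $s_n=\tilde m+n^{-1/2}L\hat h(Z)$.

The $Y_i$ are affine invariant, so $s_n$ is affine equivariant.

*The preliminary estimates.* Consider any sequence $Q_n\in\mathcal Q_n$. The empirical distributions of the blocks converge weakly to $P$ in probability. Hence $L$ exists with probability tending to 1, and $LL^T\to I$ in probability.

Put $\theta=-L^{-1}\tilde m$. By symmetry, the averaged objective in the second step has gradient $O_P(n^{-9/20})$ at $0$. It is convex, and with probability tending to 1 its Hessian is bounded below by a fixed positive multiple of $I$ on the unit ball. Thus $\|\theta\|\le n^{-2/5}$ with probability tending to 1.

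It follows that $\hat F$ approaches, in probability, the compact set of orthogonal images of $P$. On this set $S_*$ equals $S_*(P)$. For each $\eta>0$, finitely many of the open sets $\{S_j<S_*(P)+\eta\}$ cover it. Therefore

$$S_{\hat\jmath}(\hat F)\le S_*(P)+o_P(1). \tag{4.4}$$

*The final step.* First consider a fixed rule $j$ in place of $\hat\jmath$. Condition on the first two blocks, with $\|\theta\|\le n^{-2/5}$. Let $F$ and $F'$ be the laws of $L^{-1}(X-\tilde m)$ under $P$ and $Q_n$. Then $g=\sqrt n\int\psi\,d(F'-F)$ belongs to $\mathcal G$. Since $F$ is symmetric about $\theta$, Taylor's formula gives

$$\int\psi\,dF=\Lambda_F\theta+O(\|\theta\|^2),$$

where $\Lambda_F$ is the mean Jacobian at $F$. Also $\hat\Lambda=\Lambda_F+O_P(n^{-9/20})$. Given the first three blocks, $Z-\sqrt n\,\hat\Lambda\theta$ therefore has mean $g+O_P(n^{-3/10})$ and covariance $\hat M+o_P(1)$.

Let $\Delta_j$ be the bounded Lipschitz distance between its conditional law and $N(g,\hat M)$. All the bounds just used depend only on $r$ and on the bounds for $\psi$ and its derivatives. The central limit theorem is uniform for uniformly bounded summands. Hence the conditional mean of $\Delta_j$, given the first two blocks, is at most a number $\omega_j(n)\to0$ that does not depend on $P$, $Q_n$, $L$ or $\theta$.

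The Lipschitz constant of $\hat h$ is at most $c_j(1+\|(\hat\Lambda^0)^{-1}\|)$, where $c_j\ge1$ depends only on the rule. The matrix $\hat\Lambda^0$ is the same for all rules, and its inverse is $O_P(1)$. Choose $k_n\to\infty$ so slowly that $\sum_{j\le k_n}c_j\omega_j(n)\to0$. This choice does not depend on $P$.

By (4.2), $\sqrt n\,L^{-1}s_n=\hat h(Z-\sqrt n\,\hat\Lambda\theta)$. Given the first three blocks, the mean of $\min\{K,n\|L^{-1}s_n\|^2\}$ is therefore at most $S_{\hat\jmath}(\hat F)+o_P(1)$. The loss is bounded and $LL^T\to I$. So (4.4) and Lemma 4.1 give

$$\limsup_nR_{n,K}(s_n,P)\le S_*(P)\le R^*(P).$$

The sequence $s_n$ is itself a competitor in (4.1), and $S_*(P)$ is finite. This proves the theorem. □

The estimator $s_n$ depends on $r$ and on the order of the observations, whereas $t_n$ depends on neither. The two can be combined.

THEOREM 4.2. *Let $s_n$ be as in Theorem 4.1. Put $\hat t_n=s_n$ if $\|s_n-t_n\|_{P_n}\le1/\log n$, and $\hat t_n=t_n$ otherwise. Then $\hat t_n$ is affine equivariant and*

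$$\varepsilon^*(\hat t_n)\ge\min\{\varepsilon^*(m_n),\varepsilon^*(C_n)\}.$$

*At every $P\in\mathcal S$ satisfying* (C), *it has both the optimal first-order bias of Corollary 3.1 and the minimax risk of Theorem 4.1.*

PROOF. The estimator is always within $1/\log n$ of $t_n$ in the norm $\|\cdot\|_{P_n}$. This gives the assertions about breakdown and bias. It remains to show that $\hat t_n=s_n$ with probability tending to 1 along any sequence $Q_n\in\mathcal Q_n$. Theorem 4.1 gives $s_n=O_P(n^{-1/2})$. By (3.6), it suffices to show that $a_{P_n}(0)\le\alpha=(\log n)^{-2}$ with probability tending to 1.

When $I/2\le C_n\le2I$, the functions in (2.3) have Euclidean Lipschitz constant and support radius at most $2/\alpha$. Divide the ball of radius $2/\alpha$ into $k=O(\alpha^{-4p})$ cells $A_j$ of diameter at most $\alpha^3$. For all these functions simultaneously,

$$\int\psi\,dP_n\le\frac{2r}{\sqrt n}+4\alpha^2+\sum_j|P_n(A_j)-Q_n(A_j)|.$$

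The last sum has mean at most $\sqrt{k/n}=o(\alpha)$, and the claim follows from (2.3). □

REMARK. The same argument applies to any affine equivariant $s_n$ that is $\sqrt n$-consistent at $P$. Such an estimator keeps its limiting distribution and acquires the optimal first-order bias. The estimator of Lopuhaä (1992) is one example.

## 5. Gross errors and asymmetry

Theorem 3.2 gives $\gamma_c(t,P)\le\Gamma(P)/2$. An improvement is possible only on a topologically small set. Recall that a set is *meagre* if it is a countable union of nowhere dense sets.

Let $\mathcal D$ be the space of all densities with an integrable weak gradient, with the metric $\int|f-f'|+\int\|\nabla f-\nabla f'\|$. Let $\mathcal D_0$ consist of the even ones. Both spaces are complete.

THEOREM 5.1. *Suppose that* (C) *holds throughout $\mathcal S$. For every translation equivariant functional $s$, the densities with $\gamma_c(s,P)<\Gamma(P)/2$ form a meagre subset of $\mathcal D_0$.*

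PROOF. For positive rationals $\beta$ and $\varepsilon_0$, let $\mathcal E$ be the set of densities in $\mathcal D_0$ for which $2\beta<\Gamma(P)$ and the maximum gross-error bias of $s$ is at most $\beta\varepsilon$ for all $\varepsilon\le\varepsilon_0$. It suffices to show that each such set is nowhere dense.

Suppose that $\mathcal E$ is dense in a nonempty open set $\mathcal O$. Take $f\in\mathcal E\cap\mathcal O$, and a measure $\nu$ with $k$ atoms such that $W(\nu)>2\beta V(\nu)$. Given $\eta>0$, choose smooth, even, compactly supported functions $w_i\ge0$ such that $fw_i$ is within $\eta$ of $|y_i-c|$ in $L^1$. Put $\bar w_i=\int w_i\,dP$.

For small $\delta$, the density $f(1-\delta w_i)/(1-\delta\bar w_i)$ belongs to $\mathcal O$. Choose $f_i\in\mathcal E$ within $\delta^2$ of it, and put $\varepsilon_i=\delta\{\bar w_i+(k+1)\eta\}$. In $L^1$,

$$(1-\varepsilon_i)f_i(\cdot-\delta u_i)=f-\delta y_i-\delta fw_i-\delta(k+1)\eta f+o(\delta).$$

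We have $y_i+|y_i-c|\ge c$ and $\int c=0$. Hence the maximum of these $k$ functions has integral at most $1-\delta\eta+o(\delta)$. For small $\delta$ it is dominated by the density of some distribution $Q$.

This $Q$ is an $\varepsilon_i$-contamination of $f_i(\cdot-\delta u_i)$ for every $i$. Since $C$ is continuous, $\|s(Q)-\delta u_i\|_P\le\beta\varepsilon_i+o(\delta)$. Averaging gives $W\le\beta\{2V+(k+2)\eta\}$, which is false for small $\eta$. □

Theorem 5.1 says nothing about a particular elliptical distribution. One might still hope for an affine equivariant functional that attains the two-point bound $\gamma_0/2$ at all unimodal elliptical distributions, as the median does on the line. This fails in the plane, even if the density generator is known.

THEOREM 5.2. *There is a smooth unimodal spherical density on $\mathbb R^2$ at which every affine equivariant functional $s$ has $\gamma_c(s,P)\ge1.05\,\gamma_0(P)/2$.*

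PROOF. Take $f(x)=F(\|x\|)$, where $F$ is smooth and nonincreasing and $F'$ is supported in $[1-\eta,1]$. We may use the Euclidean norm. With $I_f=\int\|\nabla f\|$, we have $\gamma_0/2=\pi/(2I_f)$.

Let $e_1,e_2,e_3$ be unit vectors with sum zero. For $X\sim P$, let $f_i$ be the density of

$$X+\delta e_i-\frac\delta{\sqrt3}(2e_ie_i^T-I)X.$$

Let $\theta_i$ be the angle between $x$ and $e_i$. The matrix $2e_ie_i^T-I$ has trace zero, so in $L^1$

$$f_i(x)=f(x)+\delta|F'(\|x\|)|\left(\cos\theta_i-\frac{\|x\|}{\sqrt3}\cos2\theta_i\right)+o(\delta).$$

Thus $\int\max_if_i=1+\delta I_fM_\eta+o(\delta)$. As $\eta\downarrow0$, the number $M_\eta$ tends to the average $M_0$ over the circle of $\max_i(\cos\theta_i-3^{-1/2}\cos2\theta_i)$.

This maximum selects the angle whose cosine is nearest to $\sqrt3/4$. If the smallest of the three angles is $\theta\in[0,\pi/3]$, it selects $\theta$ when $\theta<\pi/6$, and $2\pi/3-\theta$ otherwise. Therefore

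$$M_0=\frac3\pi\int_{[0,\pi/6]\cup[\pi/3,\pi/2]}\left(\cos\theta-\frac{\cos2\theta}{\sqrt3}\right)d\theta=\frac{9-3\sqrt3}{2\pi}.$$

Let $Q$ have density proportional to $\max_if_i$. It is an $\varepsilon$-contamination of each $f_i$, with $\varepsilon=\delta I_fM_\eta+o(\delta)$. At least one of the centres $\delta e_i$ is at distance at least $\delta$ from $s(Q)$. The three affine maps tend to the identity, so equivariance gives $\gamma_c\ge1/(I_fM_\eta)$. The ratio of this bound to $\gamma_0/2$ tends to $4/(9-3\sqrt3)>1.05$. □

Finally, the dimension-free bound of Section 3 depends on symmetry. For a general $f\in\mathcal D$, define $\gamma(s,P)$ by (1.2), with $s(P)$ in place of $\mu$ and with the Euclidean norm. The following result extends the obstruction found by He and Simpson (1993) from locally linear to arbitrary functionals, outside a meagre set. The passage from a Lipschitz map to a linear one is in the spirit of Lindenstrauss (1964).

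THEOREM 5.3. *For every translation equivariant functional $s$,*

$$\gamma(s,P)\ge p\Big/\int\|\nabla f\|\,dx$$

*outside a meagre subset of $\mathcal D$. On a neighbourhood in $\mathcal D$ of the standard normal density, the right side exceeds $\sqrt p$.*

PROOF. For positive rationals $\beta$ and $\varepsilon_0$, let $\mathcal E$ consist of the densities with $\beta\int\|\nabla f\|<p$ for which $\|s(Q)-s(P)\|\le\beta\,d(Q,P)$ whenever $d(Q,P)\le\varepsilon_0$. Suppose that $\mathcal E$ is dense in a small open ball $\mathcal O$. By the triangle inequality, $s$ is then $\beta$-Lipschitz on $\mathcal O$ with respect to $d$.

Take $f\in\mathcal E\cap\mathcal O$ and $\eta>0$. Approximate the mean-zero function $-\nabla f/f$ by its conditional expectation on a finite partition, and then smooth and centre the indicators. This gives vectors $v_j$ and smooth functions $w_j$, bounded and with bounded gradients, such that $\int w_j\,dP=0$ and

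$$\int\Big\|\nabla f+f\sum_jv_jw_j\Big\|\le\eta,\qquad\sum_j\|v_j\|\int|w_j|\,dP\le2\int\|\nabla f\|+\eta.$$

Put $f_z=f(1+\sum z_jw_j)$. The map $z\mapsto s(f_z)$ is Lipschitz near $0$. By Rademacher's theorem it is differentiable at points $z$ arbitrarily close to $0$. Its partial derivatives $b_j$ at such a point satisfy $\|b_j\|\le\frac12\beta\int|w_j|\,dP$.

For $z$ close enough to $0$, translating $f_z$ by $\delta u$ and increasing each $z_j$ by $\delta v_j^Tu$ give densities at distance at most $\eta\delta\|u\|+o(\delta)$ in $d$. Equivariance therefore gives $\|\sum_jb_jv_j^Tu-u\|\le\beta\eta\|u\|$ for every $u$. Taking traces,

$$p(1-\beta\eta)\le\sum_j\|b_j\|\,\|v_j\|\le\beta\left(\int\|\nabla f\|+\frac\eta2\right).$$

This is false for small $\eta$. So each $\mathcal E$ is nowhere dense, which proves the first assertion. The second follows from $\int\|\nabla f\|=E\|X\|<\sqrt p$ at the standard normal density. □
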